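\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf X}
\newcommand{\ba}{\mathbf a}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal E}

\title{Distance Concentration for Independent Coordinates:\\ Two-Sided Bounds with Universal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bX$ be a random vector of $\mathbb R^d$ with independent coordinates, and let $\ba$ be a query point with $\P\{\bX=\ba\}<1/e$. We describe the concentration of the distance $\|\bX-\ba\|_p$ by matching upper and lower bounds. The bounds involve only the one-dimensional marginals, and their constants do not depend on these marginals, on $d$, or on $p$. For all $p>0$, all sample sizes $n\ge2$ and without moment assumptions, we determine the tail of the logarithm of the ratio between the farthest and the nearest distance, up to constant factors in the probability and in the deviation. This gives a necessary and sufficient condition for the ratio to tend to one, in any asymptotic regime. For square integrable coordinates, we find the order of the variance when $p\ge1$, and that of the relative standard deviation, truncated at $1$, for all $p>0$. For such coordinates and $p\geq1$, we also show that the Efron--Stein inequality overestimates the variance by a factor of order at most $\log(2p)$, and that this order is attained.
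\end{abstract}

\section{Introduction}

For $\mathbf x\in\mathbb R^d$ and $0<p<\infty$, write $\|\mathbf x\|_p=(\sum_{j=1}^d|x_j|^p)^{1/p}$. We speak of a $p$-norm even when $p<1$. Let $\bX=(X_1,\dots,X_d)$ have independent coordinates, not necessarily with the same law, fix a query point $\ba\in\mathbb R^d$, and put
\[
N=\|\bX-\ba\|_p .
\]
Given $n$ independent copies of $\bX$, denote by $D_{\min}$ and $D_{\max}$ their smallest and largest distances to $\ba$. In high dimension these two numbers are often nearly equal, which casts doubt on the meaning of nearest neighbor search \citep{Be99}. This {\it distance concentration} is commonly measured by the {\it relative standard deviation} $\rho=\sqrt{\Var N}/\E N$, by the {\it contrast} $D_{\max}-D_{\min}$, or by the ratio $D_{\max}/D_{\min}$. One would like to know how these quantities depend on $n$, $d$, $p$ and the data distribution, in particular when choosing $p$ \citep{Ag01,Fr07}.

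Most answers are limit theorems in which $p$ and the law of a coordinate are fixed. \citet{BM15} treat i.i.d.\ coordinates and a query at the origin. They obtain the limit of $\sqrt d\,\rho$ under a moment of order $\max(4,3p)$, and the limit law of the contrast for fixed $n$ and for $n=\mathrm o(d^{1/5}/\log^{6/5}d)$. They point out that the upper and lower bounds of \citet{Hi00} on the expected contrast have different orders in $n$. \citet{DK09} give a converse to the theorem of \citet{Be99} for fixed $n$, and \citet{Gi09} lets $n$ grow with $d$ for particular distributions. For light-tailed i.i.d.\ coordinates, \citet{Ty25} find the exponential rate of concentration at fixed $p$. Under a further condition near the origin, they also obtain upper bounds that are uniform in $p$.

Matching bounds that are uniform in $p$ are more delicate. For the standard Gaussian vector, \citet{PVZ17} determined the order of $\Var N$ except when $p$ is comparable to $\log d$. \citet{LT17} closed this gap and found two phase transitions inside it. We know of no such result for general distributions.

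The purpose of this paper is to give one. Our standing assumptions are independence of the coordinates and $\P\{\bX=\ba\}<1/e$, and all constants are universal.
\begin{itemize}
\item For square integrable coordinates, Theorem~\ref{T1} gives the order of $\Var N$ for $p\ge1$ and the order of $\min(1,\rho)$ for all $p>0$. When $p\ge1$ and the coordinates have log-concave densities, it reduces to
\[
\Var N\ \asymp\ \sum_{j=1}^d\Var\,\bigl(m^p+|X_j-a_j|^p\bigr)^{1/p},
\]
where $m$ is an explicit typical value of $N$. In general a second term is needed.
\item For square integrable coordinates and $p\ge1$, Theorem~\ref{T2} reverses the Efron--Stein inequality, with a loss of order $\log(2p)$ that cannot be reduced.
\item Theorem~\ref{T3} and Corollary~\ref{C4} need no moment assumption. They give the tail of $\log(D_{\max}/D_{\min})$ for all $n\geq2$, $d$ and $p>0$, up to constant factors in the probability and in the deviation. For $p\ge1$ they also give the order of every moment of order $r\ge1$ of the contrast.
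\end{itemize}

Since $N^p$ is a sum of independent variables, the closest earlier tools are the two-sided estimates for sums due to \citet{La97}, \citet{HM01} and \citet{KN10}. Our Lemma~\ref{L1} is a one-sided statement of the same kind, and Lemma~\ref{L2} adds a truncation to the exponential tilting used by \citet{JP87} for lower tails. Estimates on the additive fluctuations of $N^p$ do not by themselves give constants free of $p$. For large $p$, a small relative change of $N$ multiplies or divides $N^p$ by a huge factor. For small $p$, a tiny relative change of $N^p$ moves $N$ a long way. We therefore have to control the law of $\log N^p$ at all scales.

Section~2 deals with a single distance and Section~3 with samples. The two technical lemmas are proved in Section~4.

\section{Fluctuations of $p$-norms}

\subsection{Deviation bounds}

The letters $c$ and $C$ stand for positive universal constants, which may change from line to line. We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. A prime on a random variable denotes an independent copy. We set $\alpha=1/p$ and assume throughout that
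\begin{equation}\label{standing}
\P\{\bX=\ba\}<1/e .
\end{equation}
This only excludes the situation in which $N$ vanishes with probability at least $1/e$.

Under \eqref{standing} there is a unique $m>0$ such that
\[
\prod_{j=1}^d\E\exp\bigl(-|X_j-a_j|^p/m^p\bigr)=e^{-1}.
\]
Put
\[
Y_j=|X_j-a_j|^p/m^p,\qquad S=\sum_{j=1}^dY_j,\qquad\text{so that}\qquad N=mS^\alpha,\quad \E e^{-S}=e^{-1}.
\]
Since $e^{-1/2}\,\P\{S<1/2\}\le e^{-1}\le\P\{S\le2\}+e^{-2}$, we have
\begin{equation}\label{typ}
\P\{S\le2\}\ge1/5\qquad\text{and}\qquad\P\{S\ge1/2\}\ge1/3 .
\end{equation}

Let $y_j$ be a median of $Y_j$ and $Z_j=Y_j-y_j$. For $h>0$, let $W_j=\max(-1,\min(1,Z_j/h))$ and define
\[
V(h)=\sum_{j=1}^d\E W_j^2,\qquad b(h)=\sum_{j=1}^d\E(y_j+hW_j).
\]
The variables $y_j+hW_j$ are nonnegative and do not all vanish almost surely, so $b(h)>0$. If $V(h)>1/100$, we set $A_+(h)=A_-(h)=1$. Otherwise we set
\[
A_\pm(h)=\sum_{j=1}^d\P\{\pm Z_j>h\}+\inf_{t\ge0}\ e^{-12t}\prod_{j=1}^d\E e^{\pm t(W_j-\E W_j)} .
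\]
The first term accounts for a deviation caused by one coordinate, and the second for a deviation shared by many. Finally, for $x>0$, let
\[
B(x)=\inf_{t\ge0}\ e^{tx}\prod_{j=1}^d\E\bigl(e^{-tY_j}\mathbf 1\{Y_j\le x\}\bigr).
\]
All these quantities are computed from the marginals alone. The next two lemmas are proved in Section~4.

\begin{lemma}\label{L1}
Let $h>0$ and $b=b(h)$.
\begin{enumerate}
\item[$(i)$] If $V(h)>1/100$, then $\P\{S\le2,\ S'-S\ge h/40\}\ge c$.
\item[$(ii)$] If $V(h)\le1/100$, then $\P\{|S-b|\le h/4\}\ge0.83$ and $1/2-h/4\le b\le2+h/4$. Moreover, for either choice of sign,
\[
\P\{\pm(S-b)\ge12h\}\le A_\pm(h)\le4\,\P\{\pm(S-b)\ge h/2\}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L2}
For all $x>0$, $\ \P\{S\le x\}\le B(x)\le4\,\P\{S\le6x\}$.
\end{lemma}

\subsection{Variance}

For the rest of Section~2 we assume that $\E X_j^2<\infty$ for all $j$, which is equivalent to $\E N^2<\infty$. We shall use two standard facts. First, $\Var U=\E(U'-U)_+^2$. Consequently $\Var f(U)\le\Var g(U)$ whenever $f$ and $g$ are absolutely continuous and $|f'|\le g'$. Second, every square integrable function $f$ of $\bX$ satisfies
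\begin{equation}\label{ES}
\sum_{j=1}^d\Var\E(f\mid X_j)\ \le\ \Var f\ \le\ \cE(f):=\sum_{j=1}^d\E\Var(f\mid X_i,\ i\ne j).
\end{equation}
The left inequality follows from orthogonality. The right one is the Efron--Stein inequality \citep[see][Chapter 3]{BLM13}.

\begin{theorem}\label{T1}
Assume \eqref{standing} and $\E X_j^2<\infty$ for all $j$.
\begin{enumerate}
\item[$(i)$] If $p\ge1$, then $\Var N\asymp G_1+G_2$, where
\[
G_1=\sum_{j=1}^d\Var\,\bigl(m^p+|X_j-a_j|^p\bigr)^{1/p},\qquad
G_2=m^2\int_0^{100^{-1/p}}(1-x)B(x^p)\,\mathrm dx .
\]
Furthermore, $\min(1,\rho^2)\asymp\min\{1,(G_1+G_2)/m^2\}$.
\item[$(ii)$] If $0<p\le1$, then, with $b=b(p/4)$,
\[
\min(1,\rho^2)\asymp\min\Bigl\{1,\ V(p/4)+\sum_{j=1}^d\E\bigl((1+Z_j/b)_+^{1/p}-1\bigr)^2\Bigr\}.
\]
\end{enumerate}
\end{theorem}

The term $G_1$ is the Efron--Stein sum in which the norm of the other coordinates is frozen at $m$. The term $G_2$ measures the event that all the large coordinates are absent together.

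\begin{proof}
By scaling we may take $m=1$, so that $N=S^\alpha$.

\medskip\noindent{\bf Proof of $(i)$.}
Let $F(s)=(1+s)^\alpha$, so that $G_1=\sum_j\Var F(Y_j)$. Since $F'$ is nonincreasing, $\Var F(s+Y_j)\le\Var F(Y_j)$ for all $s\ge0$. Also, by \eqref{typ}, the derivative of $y\mapsto\E F(y+S-Y_j)$ is at least $F'(y+2)/5\ge F'(y)/15$. Hence \eqref{ES} gives
\begin{equation}\label{FS}
G_1/225\le\Var F(S)\le G_1 .
\end{equation}

Let $r=100^{-\alpha}$ and write $N=\max(N,r)-(r-N)_+$. The derivative of $s\mapsto\max(s^\alpha,r)$ is at most $101F'(s)$. Therefore
\begin{equation}\label{split}
\Var N\lesssim G_1+\E(r-N)_+^2 .
\end{equation}
By Lemma~\ref{L2}, $\E(r-N)_+^2=2\int_0^r(r-x)\P\{N\le x\}\,\mathrm dx\le2G_2$. This proves the upper bound.

For the lower bound, $F'(s)\le\alpha s^{\alpha-1}$ and \eqref{FS} imply $G_1\lesssim\Var N$. Next, put $\nu=2^{-\alpha}$. For $0\le x\le r$ we have
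\[
1-12^\alpha x\ge1-0.12^\alpha\ge0.88\,\alpha\qquad\text{and}\qquad(12^\alpha-1)x\le1-12^{-\alpha}\le2.5\,\alpha .
\]
It follows that $1-x\le4(1-12^\alpha x)\le8(\nu-6^\alpha x)$. By Lemma~\ref{L2} and the substitution $z=6^\alpha x$,
\[
G_2\le32\int_0^\nu(\nu-z)\,\P\{N\le z\}\,\mathrm dz=16\,\E(\nu-N)_+^2 .
\]
Since $\P\{N'\ge\nu\}\ge1/3$, the right-hand side is at most $48\,\E(N'-N)_+^2=48\Var N$.

Finally, \eqref{typ} yields $1/6\le\E N\le2+\sqrt{5\Var N}$, and the statement on $\rho$ follows.

\medskip\noindent{\bf Proof of $(ii)$.}
Now $\alpha\ge1$. Put $h=p/4$ and $V=V(h)$, and let
\[
\delta(z)=|(1+z)_+^\alpha-1|,\qquad\Delta=\sum_{j=1}^d\E\,\delta(Z_j/b)^2 .
\]
If $V>1/100$, Lemma~\ref{L1}$(i)$ shows that $S'>(1+h/100)S$ with probability at least $c$. On this event $N'>(1+1/400)N$. Chebyshev's inequality then forces $\rho\ge c$, so both sides of the claim are of order $1$.

Assume from now on that $V\le1/100$. Then $7/16\le b\le3$. Since $\delta(z)\ge\min(1,\alpha|z|)/2$, we have $V\lesssim\Delta$. Let $f=(S/b)^\alpha$, which is proportional to $N$, and let $x_0=1-h/(4b)$. As $\alpha h/(4b)\le1/7$, we have $x_0^\alpha\ge6/7$. Moreover, with probability at least $0.83$, both $S/b\ge x_0$ and $f\le2$ hold. Thus $c\le\E f\le2+2\sqrt{\Var f}$. It is therefore enough to show that $\Var f\gtrsim\Delta$, and that $\Var f\lesssim\Delta$ when $\Delta\le1$.

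For $x>0$, the quantity $|(x+z)_+^\alpha-x^\alpha|=x^\alpha\delta(z/x)$ is nondecreasing in $x$, by convexity. Also, $\delta(z/x)$ is nonincreasing in $x$. Hence, for $x\geq0$,
\begin{equation}\label{incr}
x_0^\alpha\,\delta(z)\,\mathbf 1\{x\ge x_0\}\le|(x+z)_+^\alpha-x^\alpha|\le\max(x,1)^\alpha\,\delta(z).
\end{equation}
Let $S_j=S-Z_j$, which is nonnegative and independent of $X_j$. We have
\[
\P\{S_j/b\ge x_0\}\ge0.83-\P\{Z_j>0\}\ge0.33 .
\]
So, by \eqref{incr}, the increasing function $g_j(z)=\E((S_j+z)/b)^\alpha$, $z\geq-y_j$, satisfies $|g_j(z)-g_j(0)|\ge c\,\delta(z/b)$. Since $0$ is a median of $Z_j$,
\[
\Var g_j(Z_j)\ge\tfrac14\,\E\bigl(g_j(Z_j)-g_j(0)\bigr)^2\gtrsim\E\,\delta(Z_j/b)^2 .
\]
The left inequality in \eqref{ES} now gives $\Var f\gtrsim\Delta$.

In the other direction, \eqref{ES} and \eqref{incr} give
\[
\Var f\le\sum_{j=1}^d\E\bigl(f-(S_j/b)^\alpha\bigr)^2\le\Delta\,\max_j\E\max(S_j/b,1)^{2\alpha}\le2\Delta\,\E\max(S/b,1)^{2\alpha}.
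\]
The last step holds because $S\ge S_j$ on the event $\{Z_j\ge0\}$, which is independent of $S_j$ and has probability at least $1/2$. Let $R=\sum_j(W_j-\E W_j)$ and $\theta=2\alpha h/b<2$. From $S\le b+hR+\sum_j(Z_j-h)_+$ we get
\[
\max(S/b,1)^{2\alpha}\le(1+e^{\theta R})\prod_{j=1}^d\bigl(1+(Z_j-h)_+/b\bigr)^{2\alpha}.
\]
For $t\in\{0,\theta\}$,
\begin{align*}
\E\Bigl(e^{t(W_j-\E W_j)}\bigl(1+(Z_j-h)_+/b\bigr)^{2\alpha}\Bigr)
&\le\E e^{t(W_j-\E W_j)}+e^4\,\E\bigl((2+2\delta(Z_j/b)^2)\mathbf 1\{Z_j>h\}\bigr)\\
&\le1+C\,\E W_j^2+C\,\E\,\delta(Z_j/b)^2 .
\end{align*}
By independence, $\E\max(S/b,1)^{2\alpha}\le2e^{C(V+\Delta)}$, which is bounded when $\Delta\le1$.
\end{proof}

\begin{remark}\label{R1}
For $p\ge1$ one always has $G_2\lesssim p^2G_1$. Indeed, $G_2\le4m^2\P\{S\le0.06\}$ by Lemma~\ref{L2}, while
\[
\Var F(S)\ge\tfrac13\,\P\{S\le0.06\}\bigl(F(1/2)-F(0.06)\bigr)^2\gtrsim p^{-2}\,\P\{S\le0.06\}.
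\]
The factor $p^2$ is attained. If $d=2$, $\ba=0$ and the coordinates are uniform on $\{0,1\}$, then $G_1\asymp p^{-2}$ and $\Var N\asymp1$.
\end{remark}

Under log-concavity the second term can be dropped, uniformly in $p$.

\begin{corollary}\label{C1}
If $p\ge1$ and each $X_j$ has a log-concave density, then $\Var N\asymp G_1$.
\end{corollary}

\begin{proof}
Take $m=1$. Log-concave densities define log-concave measures \citep{Pr73}, so $z\mapsto\P\{N\le z\}$ is log-concave. Let $z_1<z_2$ be the quantiles of $N$ of orders $0.7$ and $0.9$. By \eqref{typ}, $z_1^p\ge1/2$. For $s\ge1/2$ we have $\alpha s^{\alpha-1}\le3F'(s)$. Thus, by \eqref{FS},
\[
(z_2-z_1)^2\le9\bigl(F(z_2^p)-F(z_1^p)\bigr)^2\lesssim\Var F(S)\le G_1 .
\]
By log-concavity, $\P\{N\le z\}\le(7/9)^{(z_1-z)/(z_2-z_1)}$ for $z\le z_1$. Hence $\E(z_1-N)_+^2\lesssim G_1$. Since $r\le z_1$, the claim follows from \eqref{split} and Theorem~\ref{T1}.
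\end{proof}

For the standard Gaussian vector, Corollary~\ref{C1} expresses the variance studied by \citet{PVZ17} and \citet{LT17} through one-dimensional integrals. The next corollary shows that, on the logarithmic scale, the two transitions found by Lytova and Tikhomirov occur for every tail of Weibull type. No density or convexity is required.

\begin{corollary}\label{C2}
Let $\ba=0$ and let the $X_j$ be i.i.d., with a fixed law such that $-\log\P\{|X_1|>x\}\sim x^\beta$ as $x\to\infty$, for some $\beta>0$. Suppose that $d\to\infty$ and $p\sim\tau\beta\log d$, with $\tau>0$ fixed. Then $\rho^2=d^{-\gamma(\tau)+\mathrm o(1)}$, where
\[
\gamma(\tau)=\begin{cases}1-2\tau\log2,&\tau\le1/\log(2e),\\ \tau e^{1/\tau-1}-1,&1/\log(2e)\le\tau\le1,\\ 0,&\tau\ge1.\end{cases}
\]
\end{corollary}

\begin{proof}
Put $I_\theta=d\,\E\min(Y_1,1)^\theta$. Since $\E e^{-Y_1}=e^{-1/d}$, we have $I_1\asymp1$. Let us first compute $I_\theta$ with $m^\beta$ replaced by $x\log d$, for a fixed $x>0$. We have $\P\{|X_1|^\beta>z\log d\}=d^{-z+\mathrm o(1)}$ uniformly in $z\in[0,x]$. Integration of the tail and Laplace's method then give the value $d^{\kappa_\theta(x)+\mathrm o(1)}$, where
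\[
\kappa_\theta(x)=\max_{0<z\le x}\bigl(1-z+\theta\tau\log(z/x)\bigr).
\]
The function $\kappa_1$ is continuous and strictly decreasing. It vanishes at $x_*=\tau e^{1/\tau-1}$ if $\tau\le1$, and at $x_*=1$ if $\tau\ge1$. As $I_\theta$ is monotone in $m$, it follows that $m^\beta\sim x_*\log d$ and $I_2=d^{\kappa_2(x_*)+\mathrm o(1)}$. The maximum defining $\kappa_2(x_*)$ is reached at $z=\min(2\tau,x_*)$, and it equals $-\gamma(\tau)$.

Since $F'\ge\alpha/2$ on $[0,1]$ and $\gamma(\tau)<1$,
\[
G_1/m^2\gtrsim\alpha^2(I_2-I_1^2/d)=d^{-\gamma(\tau)+\mathrm o(1)}.
\]
Since $F(y)-1\le\alpha\min(y,1)+(y^\alpha-1)_+$,
\[
G_1/m^2\lesssim I_2+d\,\E(|X_1|/m-1)_+^2\le I_2+d^{1-x_*+\mathrm o(1)},
\]
and $1-x_*\le\kappa_2(x_*)$. Thus $G_1/m^2=d^{-\gamma(\tau)+\mathrm o(1)}$. We conclude by Remark~\ref{R1}, Theorem~\ref{T1} and the bound $\E N\ge m/6$.
\end{proof}

The variance formula also extends to data whose dependence comes from a latent variable, such as mixtures of product measures and factor models with independent noise.

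\begin{corollary}\label{C3}
Let $p\ge1$. Suppose that the $X_j$ are square integrable and conditionally independent given a random element $\Theta$, and that $\P\{\bX=\ba\mid\Theta\}<1/e$ almost surely. Compute $m(\Theta)$, $G_1(\Theta)$ and $G_2(\Theta)$ from the conditional marginals. Then
\[
\Var N\asymp\Var m(\Theta)+\E\bigl(G_1(\Theta)+G_2(\Theta)\bigr).
\]
\end{corollary}

\begin{proof}
We have $\Var N=\Var\E(N\mid\Theta)+\E\Var(N\mid\Theta)$. By Theorem~\ref{T1}, it suffices to show that, for independent coordinates, $\eta:=|\E N-m|$ is at most $C\sigma$, where $\sigma^2=\Var N$.

Take $m=1$ and assume that $\eta>4\sigma$. The function $f(x)=e^{-x^p}-e^{-1}$ changes sign at $1$. It satisfies $\E f(N)=0$ and $|f(x)|\asymp\min(1,p|x-1|)$. Since $|N-\E N|\le\eta/2$ with probability at least $3/4$, the side of $1$ that contains $\E N$ contributes at least $c\min(1,p\eta)$ to $\E|f(N)|$. The other side contributes at most
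\[
C\,\E\bigl(\min(1,p|N-\E N|)\mathbf 1\{|N-\E N|\ge\eta\}\bigr)\le C(\sigma/\eta)^2\min(1,p\eta).
\]
The two contributions are equal, so $\eta\lesssim\sigma$.
\end{proof}

\subsection{Accuracy of the Efron--Stein inequality}

\citet{BT12} observed that the Efron--Stein inequality gives the right order for the variance of Gaussian maxima, for which the Poincar\'e inequality does not. For $p$-norms its worst-case loss can be determined, and it stays bounded as the dimension grows.

\begin{theorem}\label{T2}
Let $p\ge1$. Assume \eqref{standing} and $\E X_j^2<\infty$ for all $j$. Then
\[
\Var N\le\cE(N)\le C\log(2p)\,\Var N .
\]
For each $p\ge1$ there is a nonconstant vector with i.i.d.\ coordinates for which $\cE(N)\ge c\log(2p)\Var N$.
\end{theorem}

\begin{proof}
For $p=1$ we have $\cE(N)=\Var N$, so let $p>1$ and $m=1$. Recall the classical formula
\[
N=\int_0^\infty(1-e^{-tS})\,\mu(\mathrm dt),\qquad\mu(\mathrm dt)=\frac{\alpha\,t^{-1-\alpha}}{\Gamma(1-\alpha)}\,\mathrm dt,
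\]
and note that $\mu((1,\infty))=1/\Gamma(1-\alpha)\le1$. For $s,t>0$, put
\[
\varphi_j(t)=\E e^{-tY_j},\qquad\lambda_j(s,t)=1-\frac{\varphi_j(s)\varphi_j(t)}{\varphi_j(s+t)}\in[0,1).
\]
For a set $I$ of indices, write $S_I=\sum_{j\in I}Y_j$, $L_I=\prod_{j\in I}\varphi_j$ and $\Lambda_I=\sum_{j\in I}\lambda_j$. We omit $I$ when it is $\{1,\dots,d\}$. Since $\varphi_j(\max(s,t))\ge\varphi_j(s+t)$, we have $\varphi_j(\min(s,t))\le1-\lambda_j$. Consequently,
\begin{equation}\label{LL}
L_I(s+t)\le L_I(\min(s,t))\le e^{-\Lambda_I(s,t)} .
\end{equation}
Moreover,
\begin{equation}\label{cov}
\Cov(e^{-sS_I},e^{-tS_I})=L_I(s+t)\Bigl(1-\prod_{j\in I}(1-\lambda_j)\Bigr)\ge L_I(s+t)\bigl(1-e^{-\Lambda_I}\bigr).
\end{equation}
The expected conditional covariance of $e^{-sS}$ and $e^{-tS}$ given $(X_i)_{i\ne j}$ is $L(s+t)\lambda_j$. Thus Tonelli's theorem gives
\[
\cE(N)=\iint L(s+t)\,\Lambda\ \mathrm d\mu\,\mathrm d\mu\qquad\text{and}\qquad\Var N\ge\iint L(s+t)\bigl(1-e^{-\Lambda}\bigr)\,\mathrm d\mu\,\mathrm d\mu .
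\]
Let $k=3+8\log p$. Since $x\le(1+x)(1-e^{-x})$ for $x\geq0$, the region $\{\Lambda\le k\}$ contributes at most $(k+1)\Var N$ to $\cE(N)$. By \eqref{LL} and $L(1)=e^{-1}$, the region $\{\Lambda>k\}$ is contained in $(1,\infty)^2$, so its measure is at most $1$. It remains to prove that $L(s+t)\Lambda\lesssim\Var N$ on this region.

Fix such a pair $(s,t)$. Because each $\lambda_j$ is less than $1$, the indices can be split into two sets $I$ and $J$ with $\Lambda_I,\Lambda_J\ge(\Lambda-1)/2\ge1$. As $L_I(1)L_J(1)=e^{-1}$, we may assume that $L_I(1)\le e^{-1/2}$. Then $\P\{S_I\ge1/4\}\ge1-e^{-1/4}>1/5$, and hence
\[
\P\{S_I<1/8\}\lesssim\Var e^{-S_I}.
\]
For $u\ge1$, the function $x\mapsto e^{-u\max(x,1/8)}$ has a derivative bounded in absolute value by $4e^{-x}$. It differs from $e^{-ux}$ by at most $\mathbf 1\{x<1/8\}$. Therefore
\[
\sup_{u\ge1}\Var e^{-uS_I}\lesssim\Var e^{-S_I}\le e^2\Var e^{-S}\le e^2p^2\Var N .
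\]
The second inequality holds because $\E(e^{-S}\mid S_I)=L_J(1)e^{-S_I}$ and $L_J(1)\ge e^{-1}$. The third holds because $e^{-x}\le x^{\alpha-1}$. By \eqref{cov} and the Cauchy--Schwarz inequality, $L_I(s+t)\lesssim p^2\Var N$. Applying \eqref{LL} to $J$, we obtain
\[
L(s+t)\,\Lambda\lesssim\Lambda e^{-\Lambda/2}p^2\Var N\lesssim e^{-k/4}p^2\Var N\le\Var N .
\]

For optimality, take $\ba=0$ and $d=\lceil\log_2p\rceil+2$ coordinates that are uniform on $\{0,1\}$. Then
\[
\Var N\le\E(N-1)^2\le2^{-d}+(d^\alpha-1)^2\lesssim2^{-d}.
\]
On the other hand, the event that all the other coordinates vanish contributes $2^{-d-1}$ to each term of $\cE(N)$. Thus $\cE(N)\ge d\,2^{-d-1}$.
\end{proof}

\begin{remark}
Let $w_k$ be the variance of the component of order $k$ in the Hoeffding decomposition of $N$, so that $\cE(N)=\sum_kkw_k$. If each coordinate is resampled independently with probability $\varepsilon$, the covariance of the old and new distances is $\sum_k(1-\varepsilon)^kw_k$. By Theorem~\ref{T2}, this is at least $(1-C\varepsilon\log(2p))\Var N$, however concentrated $N$ may be.
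\end{remark}

\section{Minima and maxima}

We now turn to samples, and no longer assume any moment. For $s>0$, put $h_s=(e^s-1)/100$ and
\[
T_+(s)=A_+(h_s),\qquad T_-(s)=\begin{cases}A_-(h_s)&\text{if }s\le1,\\ B(e^{-s}/100)&\text{if }s>1.\end{cases}
\]
To separate the roles of near and far points, we use two independent samples of copies of $\bX$, of sizes $n\ge1$ and $n'\ge1$. Let $D_-$ be the smallest distance to $\ba$ in the first sample, and $D_+$ the largest in the second. The case $n'=1$ compares the nearest neighbor with a typical point.

\begin{theorem}\label{T3}
Assume \eqref{standing}.
\begin{enumerate}
\item[$(i)$] Let $p>0$ and $u>0$, and set $\Psi(u)=\min\{1,\ nT_-(pu)+n'T_+(pu)\}$. Then
\[
\P\{D_+>e^{7u}D_-\}\ \le\ \Psi(u)\ \le\ C\,\P\{D_+>e^{cu}D_-\}.
\]
\item[$(ii)$] Let $p\ge1$, $v>0$ and $u=\log(1+v)$, and set
\[
\Psi^*(v)=\min\{1,\ nT_-(pu)\mathbf 1\{v\le1\}+n'T_+(pu)\}.
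\]
Then
\[
\P\{D_+-D_->7mv\}\ \le\ \Psi^*(v)\ \le\ C\,\P\{D_+-D_->cmv\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $m=1$, and write $s=pu$, $h=h_s$, $b=b(h)$ and $S_\pm=D_\pm^p$.

\medskip\noindent{\bf Left-hand inequalities.}
We may assume that $V(h)\le1/100$, since otherwise $\Psi=\Psi^*=1$.

Suppose first that $s\le1$. Then $h\le s/50$, $0.49\le b\le2.01$ and $12h\le bs/2$. By Lemma~\ref{L1}$(ii)$ and the union bound,
\[
S_+<b(1+s/2)\qquad\text{and}\qquad S_->b(1-s/2),
\]
except on events of probability at most $n'T_+(s)$ and $nT_-(s)$, respectively. When both bounds hold, $S_+\le e^{2s}S_-$. If $p\ge1$, they also give $D_+-D_-\le2.01\cdot2\alpha s\le5v$.

Suppose next that $s>1$. Then $b+12h\le e^s$. By Lemmas~\ref{L1} and~\ref{L2},
\[
S_+<e^s\qquad\text{and}\qquad S_->e^{-s}/100,
\]
except on events with the same probability bounds. When both hold, $S_+\le100e^{2s}S_-\le e^{7s}S_-$. If $p\ge1$, then $D_+<1+v$, and $D_->e^{-6u}\ge1-6v$ because $\alpha<u$.

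Finally, if $p\geq1$ and $v>1$, the bound on $S_+$ alone gives $D_+\le\max(3.1,1+v)\le7v$. This proves the left-hand inequalities.

\medskip\noindent{\bf Right-hand inequalities.}
Consider the event
\[
E=\{S_-\le2,\ S_+-S_-\ge h/40\}.
\]
On $E$ we have $S_+>(1+h/100)S_-$. By concavity, $1+h/100=1+10^{-4}(e^s-1)\ge e^{10^{-4}s}$, so that $D_+>e^{10^{-4}u}D_-$. If $p\ge1$, concavity also gives, on $E$,
\[
D_+-D_-\ge(2+h/40)^\alpha-2^\alpha\ge\Bigl(1+\frac{e^s-1}{8000}\Bigr)^\alpha-1\ge\frac v{8000}.
\]
If $V(h)>1/100$, then $\P(E)\ge c$ by Lemma~\ref{L1}$(i)$, and we are done.

Assume that $V(h)\le1/100$. We bound the two terms separately, using $1-(1-q)^n\ge\min(1,nq)/2$ for $q\in[0,1]$.

By Lemma~\ref{L1}$(ii)$, $S_+\ge b+h/2$ with probability at least $c\min(1,n'T_+(s))$. Independently, $S_-\le\min(2,b+h/4)$ with probability at least $1/5$. Hence $\P(E)\gtrsim\min(1,n'T_+(s))$.

If $s\le1$, then $S_-\le b-h/2\le2$ with probability at least $c\min(1,nT_-(s))$. Independently, $S_+\ge b-h/4$ with probability at least $0.83$. Hence $\P(E)\gtrsim\min(1,nT_-(s))$.

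If $s>1$, Lemma~\ref{L2} shows that $S_-\le0.06e^{-s}$ with probability at least $c\min(1,nT_-(s))$. Independently, $S_+\ge1/2$ with probability at least $1/3$. When both occur, $D_+>e^uD_-$. If in addition $p\ge1$ and $v\le1$, then $D_+-D_-\ge2^{-\alpha}(1-e^{-u})\ge v/4$. This completes the proof.
\end{proof}

The corresponding statements for a single sample follow at once.

\begin{corollary}\label{C4}
Assume \eqref{standing}, and consider one sample of size $n\ge2$. Theorem~\ref{T3} holds with $n'=n$ and with $(D_{\min},D_{\max})$ in place of $(D_-,D_+)$. In particular:
\begin{enumerate}
\item[$(i)$] Along any sequence of choices of $n$, $d$, $p$, $\ba$ and the marginals, one has
\[
\P\{D_{\max}>(1+\varepsilon)D_{\min}\}\to0\quad\text{for every }\varepsilon>0
\]
if and only if $n\bigl(T_-(pu)+T_+(pu)\bigr)\to0$ for every $u>0$.
\item[$(ii)$] For all $p\ge1$ and $r\ge1$,
\[
\bigl(\E(D_{\max}-D_{\min})^r\bigr)^{1/r}\asymp m\Bigl(\int_0^\infty rv^{r-1}\Psi^*(v)\,\mathrm dv\Bigr)^{1/r},
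\]
where both sides may be infinite.
\end{enumerate}
\end{corollary}

\begin{proof}
The left-hand inequalities of Theorem~\ref{T3} were obtained by a union bound, which does not require the two samples to be independent. For the right-hand inequalities, apply the theorem to two disjoint subsamples of size $\lfloor n/2\rfloor\ge n/3$. Statement $(i)$ follows directly, and $(ii)$ follows by integration.
\end{proof}

Part $(i)$ characterizes, for independent coordinates, the instability of nearest neighbor queries in the sense of \citet{Be99}. With $r=1$, part $(ii)$ gives bounds on the expected contrast that match for every $n$. With $n=2$, it gives the order of all central absolute moments of $N$ of order $r\geq1$ when $\E N<\infty$.

\section{Proofs of Lemmas \ref{L1} and \ref{L2}}

\begin{proof}[Proof of Lemma \ref{L1}]
$(i)$ Let $U_j=Y_j'-Y_j$. Given $Y_j$, we have $|U_j|\ge|Z_j|$ with probability at least $1/2$, because $y_j$ is a median. So the variable $Q=\sum_j\min(1,U_j^2/h^2)$ has mean $q\ge V(h)/2>1/200$. Since $\E Q^2\le q^2+q$, the Paley--Zygmund inequality gives $\P\{Q\ge1/400\}\ge c$.

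Conditionally on $(|U_j|)_j$, the difference $S'-S$ is a sum with independent random signs. Its fourth moment is at most three times the square of its variance. By the same inequality and symmetry, it is at least $\frac12(\sum_jU_j^2)^{1/2}\ge h\sqrt Q/2$ with conditional probability at least $3/32$. Therefore $\P\{S'-S\ge h/40\}\ge c$.

The functions $x\mapsto\P\{S'\ge x+h/40\}$ and $x\mapsto\mathbf 1\{x\le2\}$ are both nonincreasing, so they are positively correlated under the law of $S$. The claim now follows from \eqref{typ}.

\medskip
$(ii)$ Write $V=V(h)$ and $R=\sum_j(W_j-\E W_j)$. Then
\begin{equation}\label{dec}
S-b=hR+\sum_{j=1}^d(Z_j-h)_+-\sum_{j=1}^d(-Z_j-h)_+ .
\end{equation}
We have $\sum_j\P\{|Z_j|>h\}\le V$ and $\P\{|R|>1/4\}\le16V$. Hence $\P\{|S-b|\le h/4\}\ge1-17V\ge0.83$. By \eqref{typ}, this event meets both $\{S\le2\}$ and $\{S\ge1/2\}$, which gives the bounds on $b$.

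The rest of the argument does not use the positivity of the $Y_j$, so it suffices to treat the sign $+$. By \eqref{dec}, if $S-b\ge12h$, then either $R\ge12$ or some $Z_j$ exceeds $h$. Chernoff's bound gives $\P\{S-b\ge12h\}\le A_+(h)$.

For the converse, put $P=\P\{S-b\ge h/2\}$. The events
\[
E_j=\Bigl\{Z_j>h,\quad\max_{i\ne j}|Z_i|\le h,\quad\sum_{i\ne j}(W_i-\E W_i)\ge-1/4\Bigr\}
\]
are disjoint, and $\P(E_j)\ge0.83\,\P\{Z_j>h\}$. Since $|\E W_j|\le1/10$, on $E_j$ we have $S-b\ge h(1-1/10-1/4)\ge h/2$. Thus
\begin{equation}\label{jump}
\sum_{j=1}^d\P\{Z_j>h\}\le P/0.83 .
\end{equation}

It remains to bound $H=\inf_{t\ge0}e^{-12t}\E e^{tR}$. Let $\P_t$ have density $e^{tR}/\E e^{tR}$ with respect to $\P$. Under $\P_t$ the $W_j$ are still independent, and each is stochastically larger than under $\P$. The function $t\mapsto\E_tR$ is continuous, vanishes at $0$, and is the derivative of $\log\E e^{tR}$. If it stays below $6$, then $H=0$. Otherwise choose $t$ with $\E_tR=6$.

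The map $w\mapsto2w-w^2$ is increasing on $[-1,1]$, so $\E_tW_j^2\le\E W_j^2+2(\E_tW_j-\E W_j)$. Summing over $j$, we see that the variance of $R$ under $\P_t$ is at most $V+12$. Also, $\sum_j\P_t\{W_j=-1\}\le V$. By Chebyshev's inequality, the event
\[
E=\{1\le R\le11,\ \min_jZ_j\ge-h\}
\]
satisfies $\P_t(E)\ge1-12.01/25-0.01>1/2$. On $E$ we have $S-b\ge h$, by \eqref{dec}. Consequently,
\[
P\ge\P(E)=\E e^{tR}\ \E_t\bigl(e^{-tR}\mathbf 1_E\bigr)\ge\tfrac12\,e^{-12t}\,\E e^{tR}\ge H/2 .
\]
Together with \eqref{jump}, this gives $A_+(h)\le4P$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Put $M(t)=\E(e^{-tS}\mathbf 1\{\max_jY_j\le x\})$, so that $B(x)=\inf_{t\ge0}e^{tx}M(t)$. If $S\le x$, then every $Y_j$ is at most $x$. The left-hand inequality is thus Chernoff's bound.

For the right-hand inequality we may assume that $M(0)>0$. Let $\mathbb Q_t$ have density $e^{-tS}\mathbf 1\{\max_jY_j\le x\}/M(t)$ with respect to $\P$. Under $\mathbb Q_t$ the $Y_j$ are independent and take their values in $[0,x]$. The mean of $S$ under $\mathbb Q_t$ is $\ell(t)=-M'(t)/M(t)$, a continuous function of $t$, and its variance is at most $x\ell(t)$. There are three cases.

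If $\ell(0)\le3x$, Markov's inequality gives $\P\{S\le6x\}\ge M(0)/2\ge B(x)/2$.

If $\ell(t)>3x$ for all $t\geq0$, then $e^{tx}M(t)\le e^{-2tx}$, and $B(x)=0$.

In the remaining case, $\ell(t)=3x$ for some $t$. The variance of $S$ under $\mathbb Q_t$ is then at most $3x^2$. By Cantelli's inequality, $\mathbb Q_t\{S<x\}\le3/7$ and $\mathbb Q_t\{S>6x\}\le1/4$. Hence
\[
\P\{S\le6x\}\ge M(t)\,e^{tx}\,\mathbb Q_t\{x\le S\le6x\}\ge\tfrac9{28}\,B(x)\ge\tfrac14\,B(x).\qedhere
\]
\end{proof}

\end{document}
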